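# A short proof of covariance estimation for distributions with $2+\varepsilon$ moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srivastava and Vershynin proved that $O(n)$ samples determine the covariance matrix of an $n$-dimensional distribution to any fixed accuracy in the operator norm, under a $2+\varepsilon$ tail condition on its marginals. We give a short proof of their theorem, with the same dependence on the accuracy and the same explicit constant. The proof attaches random signs to the samples and follows one potential, a log-determinant barrier minimized over the position of the barrier. It uses only symmetrization, the matrix determinant lemma and Markov's inequality. The same computation improves the rate of convergence to the optimal one.

## 1. Introduction

### 1.1. Covariance estimation problem

How many observations are needed to learn the covariance matrix $\Sigma=\mathbb E XX^T$ of a centered random vector $X$ in $\mathbb R^n$? Given independent samples $X_1,\dots,X_N$, we form

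$$\Sigma_N=\frac1N\sum_{i=1}^N X_iX_i^T$$

and ask that $\mathbb E\|\Sigma_N-\Sigma\|\le\varepsilon\|\Sigma\|$ in the spectral norm. We may take $\Sigma$ invertible, and then

$$\|\Sigma_N-\Sigma\|\le\|\Sigma\|\,\|\Sigma^{-1/2}\Sigma_N\Sigma^{-1/2}-I\|.$$

So it is enough to treat *isotropic* vectors, those with $\mathbb E X_iX_i^T=I$.

### 1.2. Sampling from isotropic distributions

For isotropic vectors of length $O(\sqrt n)$, Rudelson [12] showed that $O(n\log n)$ samples are enough. Adamczak, Litvak, Pajor and Tomczak-Jaegermann [1] removed the logarithm for log-concave distributions. Srivastava and Vershynin [13] removed it under a much weaker tail condition. Their main result, which we reprove here, is the following.

**Theorem 1.1** ([13, Theorem 1.1]). *Let $C,\eta>0$. Let $X_1,\dots,X_N$ be independent isotropic random vectors in $\mathbb R^n$ such that, for all $i$ and all orthogonal projections $P$,*

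$$\mathbb P\{\|PX_i\|_2^2>t\}\le Ct^{-1-\eta}\qquad\text{whenever } t>C\operatorname{rank}(P).\tag{SR}$$

*Put $C_{\rm main}=512(48C)^{2+2/\eta}(6+6/\eta)^{1+4/\eta}$. If $\varepsilon\in(0,1)$ and $N\ge C_{\rm main}\,\varepsilon^{-2-2/\eta}\,n$, then*

$$\mathbb E\|\Sigma_N-I\|\le\varepsilon .$$

The proof in [13] randomizes the barrier method of Batson, Spielman and Srivastava [4]. That scheme was extended to sums of positive semidefinite matrices by Youssef [17]. It was refined by Chafaï and Tikhomirov [5], who reached the Bai–Yin edges, and by Webb and Lynch-Davies [15], who obtained sharp sub-Gaussian tail bounds.

Tikhomirov [14] took a different route, based on chaining, coloring and sparsification. For i.i.d. samples he bounded $\|\Sigma_N-I\|$ with high probability in terms of $\max_i\|X_i\|_2^2$ and the moments of one-dimensional marginals alone. We do not recover that result.

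### 1.3. Rate of convergence

Theorem 1.1 corresponds to an error of order $(n/N)^{\eta/(2+2\eta)}$, and [13, Section 1.6] asks for the best exponent. Our proof gives it with no extra work.

**Corollary 1.2** (Optimal rate). *Let $X_1,\dots,X_N$ be independent isotropic random vectors in $\mathbb R^n$ satisfying* (SR), *and let $y=n/N\le1$. Then*

$$\mathbb E\|\Sigma_N-I\|\le C_1\,r(y),\qquad r(y)=\begin{cases}y^{\eta/(1+\eta)},&\eta<1,\\ \sqrt{y\log(e/y)},&\eta=1,\\ \sqrt y,&\eta>1,\end{cases}$$

*where $C_1$ depends only on $C$ and $\eta$.*

In comparison, the estimate of [14] has the rate $\sqrt y$ for marginals with $p>4$ moments. For $2<p\le4$ it has the rate $y^{1-2/p}$, up to a factor $\log^4(1/y)$. Condition (SR) is a weak moment bound of order $p=2+2\eta$.

*Remark* (Optimality). No function of smaller order can replace $r$. Take $n=1$, and let the $X_i^2$ be i.i.d. Pareto variables with mean one and tail index $1+\eta$. By the classical limit theorems [6, Chapter XVII], $(\Sigma_N-1)/r(1/N)$ converges in distribution to a nondegenerate stable or normal law. Hence $\liminf_N\mathbb E|\Sigma_N-1|/r(1/N)>0$.

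### 1.4. Smallest eigenvalue

A second result of [13] bounds the smallest eigenvalue under a one-dimensional hypothesis. It plays no role in our proof of Theorem 1.1. We include it because the same idea proves it in a few lines. Stronger bounds are known; see [7, 16].

**Theorem 1.3** ([13, Theorem 1.5]). *Let $C,\eta,\varepsilon>0$. Let $X_1,\dots,X_N$ be independent isotropic random vectors in $\mathbb R^n$ with*

$$\mathbb E|\langle X_i,x\rangle|^{2+\eta}\le C\qquad\text{for all unit vectors }x.\tag{WR}$$

*If $N\ge40(10C)^{2/\eta}\varepsilon^{-2-2/\eta}\,n$, then $\mathbb E\lambda_{\min}(\Sigma_N)\ge1-\varepsilon$.*

### 1.5. The argument: Minimizing over the barrier

In [13] the samples are added one at a time. After each addition, a barrier $u$ beyond the spectrum of the partial sum $A$ is moved so that $\operatorname{tr}(u-A)^{-1}$ keeps a prescribed value. Most of the work goes into estimating this implicitly defined move. The estimate involves quadratic forms in both $(u-A)^{-1}$ and $(u-A)^{-2}$, two separate shifts and a dyadic decomposition of the spectrum. The lower edge needs an argument of its own, and a law of large numbers for the trace then joins the two edges.

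We follow instead the *minimum value*, over $u$, of

$$u-L\log\det(I-A^2/u^2).$$

At the minimizer, the bound on the trace of the resolvent is simply the first-order condition, so it never has to be restored. To bound the next minimum we may use any convenient $u$. A rank-one update then changes the determinant by two explicit scalar factors, and the squared resolvent does not appear. Random signs cancel the first-order terms in these factors, so both edges are handled together.

Several ingredients come from earlier work.

- The use of rank-one updates is from [4, 13]. Our shift $\Delta$ is the analogue of the shift $\Delta_1$ in [13, Section 3].
- Symmetrization was applied to this problem in [12].
- Allen-Zhu, Liao and Orecchia [3] recast the barrier method in terms of a regularized extreme eigenvalue, with a square-root regularizer. Pesenti and Vladu [11] and Lau, Wang and Zhou [8] use such potentials in discrepancy theory, and [8] controls both edges with a single one.
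- The log-determinant is the standard barrier of semidefinite programming [10]. Akbas and Sra [2] use $\det(I-A^2)$ as a substitute for the norm in their proof of the matrix Spencer conjecture.
- Averaging over spectral projections, as in Lemma 2.4, is a standard device. Here it replaces the dyadic argument of [13, Lemma 3.5].

Our contribution is to combine the minimized log-determinant with random signs, which removes the inverse problem of [13].

### 1.6. Organization of the paper

Section 2 contains the complete proofs of Theorem 1.1 and Corollary 1.2. Section 3, which is independent of it, proves Theorem 1.3. We write $u-A$ for $uI-A$ and $z_+$ for $\max(z,0)$.

## 2. The spectral norm

Fix $L>0$. For a symmetric $n\times n$ matrix $A$ and a number $u>\|A\|$, let

$$F(u,A)=u-L\log\det(I-A^2/u^2).$$

We define the *soft norm* of $A$ by

$$\Phi(A)=\min\{F(u,A):\ u>\|A\|,\ u\ge2nL\}.$$

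The minimum is attained, because $F(u,A)\to\infty$ as $u\to\infty$, and also as $u\downarrow\|A\|$ when $A\neq0$. Since the determinant is at most $1$,

$$\Phi(A)\ge\|A\|,\qquad\Phi(0)=2nL.\tag{2.1}$$

For large $L$, a rank-one update with a random sign increases the soft norm very little on average.

**Theorem 2.1** (Random increment). *Let $X$ satisfy* (SR), *and let $\sigma$ be an independent uniform random sign. Let $C\le T\le K$ and $L=12K$. Then every symmetric matrix $A$ satisfies*

$$\mathbb E\,\Phi(A+\sigma XX^T)\le\Phi(A)+\delta,\qquad\delta:=\frac{3T^2}K+\frac{12C}\eta\int_T^\infty\min\Big(\frac sK,1\Big)\frac{ds}{s^{1+\eta}}.$$

We first deduce the results of the introduction from it.

*Proof of Theorem 1.1.* Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, independent of the samples, and put $A_k=\sum_{i\le k}\sigma_iX_iX_i^T$. The symmetrization inequality [9, Lemma 6.3] states that $\mathbb E\|\sum_i(Y_i-\mathbb EY_i)\|\le2\,\mathbb E\|\sum_i\sigma_iY_i\|$ for independent integrable random matrices $Y_i$. Apply it with $Y_i=X_iX_i^T$. Then use (2.1), and apply Theorem 2.1 conditionally on $A_{k-1}$ for each $k\le N$. For all $C\le T\le K$, this gives

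$$\mathbb E\|\Sigma_N-I\|\le\frac2N\,\mathbb E\,\Phi(A_N)\le\frac{48Kn}N+2\delta.\tag{2.2}$$

Take $T\ge\max(1,C)$ with $T^\eta\ge96C/(\eta^2\varepsilon)$, and let $K=24T^2/\varepsilon$. Then

$$2\delta\le\frac{6T^2}K+\frac{24C}{\eta^2T^\eta}\le\frac\varepsilon2 .$$

So (2.2) is at most $\varepsilon$ once $N\ge(48T/\varepsilon)^2n$. As $T$ can be taken of order $\varepsilon^{-1/\eta}$, this is the asserted sample size up to the constant.

To match the constant, put $\kappa=1+1/\eta$. We claim that $3\kappa C\ge1$. This is clear if $C\ge1/\kappa$. Otherwise, isotropy and (SR) in rank one give

$$1=\mathbb E\langle X_1,e_1\rangle^2\le\frac1\kappa+\int_{1/\kappa}^\infty\frac{C\,dt}{t^{1+\eta}}=\frac1\kappa+\frac{C\kappa^\eta}\eta\le\frac1\kappa+\frac{3C}\eta,$$

which rearranges to the claim. Hence $T=3\kappa C\,(96\kappa^2C/\varepsilon)^{1/\eta}$ meets our requirements. For this choice,

$$\frac{(48T/\varepsilon)^2}{C_{\rm main}\,\varepsilon^{-2-2/\eta}}=\frac{9\kappa}{3072\cdot18^{2/\eta}}<1,$$

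because $\kappa\le e^{1/\eta}$. ∎

*Proof of Corollary 1.2.* Take $T=C$. Up to factors depending on $C$ and $\eta$, the quantity $\delta$ is at most $K^{-\eta}$ if $\eta<1$, at most $K^{-1}\log(eK/C)$ if $\eta=1$, and at most $K^{-1}$ if $\eta>1$. In each case, use (2.2) with $K=Cr(y)/y\ge C$. ∎

It remains to prove Theorem 2.1. Fix $A$, and for $v>\|A\|$ consider the positive definite matrix

$$R(v)=\tfrac12\big[(v-A)^{-1}+(v+A)^{-1}\big]=(v-A^2/v)^{-1}.$$

It is continuous and decreasing in $v$, and it tends to $0$ as $v\to\infty$.

**Lemma 2.2** (The optimal barrier). *Let $u$ attain the minimum defining $\Phi(A)$. Then for all $t\ge0$,*

$$F(u+t,A)\le\Phi(A)+t,\qquad\operatorname{tr}R(u+t)\le\frac1L,\qquad\|R(u+t)\|\le\frac1{L+t}.$$

*Proof.* The first bound holds because $\det(I-A^2/v^2)$ is nondecreasing in $v$. All points to the right of $u$ are allowed in the minimum, so

$$0\le\partial_uF(u,A)=1+\frac{2nL}u-2L\operatorname{tr}R(u)\le2-2L\operatorname{tr}R(u).$$

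Thus $\operatorname{tr}R(u+t)\le\operatorname{tr}R(u)\le1/L$. In particular $u-A^2/u\succeq LI$. Therefore $u+t-A^2/(u+t)\succeq(L+t)I$, which is the last bound. ∎

The next lemma shows that the signs leave only a second-order error.

**Lemma 2.3** (Rank-one update). *Let $v>\|A\|$ and $x\in\mathbb R^n$, and suppose that $q:=x^TR(v)x\le1/4$. Then $v>\|A\pm xx^T\|$, and*

$$\tfrac12\big[F(v,A+xx^T)+F(v,A-xx^T)\big]\le F(v,A)+4Lq^2 .$$

*Proof.* Put $a=x^T(v-A)^{-1}x$ and $b=x^T(v+A)^{-1}x$, so that $a,b\ge0$ and $a+b=2q\le1/2$. By Cauchy–Schwarz, $xx^T\preceq a(v-A)$ and $xx^T\preceq b(v+A)$. Hence $v-A-xx^T$ and $v+A-xx^T$ are positive definite, which gives the first claim.

Write $\det(I-A^2/v^2)=v^{-2n}\det(v-A)\det(v+A)$, and recall the matrix determinant lemma, $\det(M\pm xx^T)=(1\pm x^TM^{-1}x)\det M$. Replacing $A$ by $A\pm xx^T$ therefore multiplies $\det(I-A^2/v^2)$ by $(1\mp a)(1\pm b)$. Averaged over the two signs, the change in $F$ is

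$$-\frac L2\log\big[(1-a^2)(1-b^2)\big]\le L(a^2+b^2)\le4Lq^2 .$$

Here we used $-\log(1-z)\le2z$ for $0\le z\le1/2$. ∎

The last lemma carries (SR) over from projections to positive contractions.

**Lemma 2.4** (Tails of quadratic forms). *Let $X$ satisfy* (SR), *and let $0\preceq B\preceq I$. Then for every $s>0$ with $s\ge C\operatorname{tr}B$,*

$$\mathbb P\{X^TBX>3s\}\le\frac C\eta\,s^{-1-\eta}.$$

*Proof.* Let $P_r$ project onto the eigenspaces of $B$ with eigenvalues greater than $r$. Then $B=\int_0^1P_r\,dr$ and $\operatorname{tr}B=\int_0^1\operatorname{rank}(P_r)\,dr$. Since $s\ge C\operatorname{tr}B$,

$$(X^TBX-2s)_+\le\int_0^1\big(\|P_rX\|_2^2-C\operatorname{rank}(P_r)-s\big)_+\,dr .$$

By (SR), the integrand has expectation at most $\int_s^\infty Ct^{-1-\eta}\,dt=(C/\eta)s^{-\eta}$ for each $r$. Now apply Markov's inequality at level $s$. ∎

*Proof of Theorem 2.1.* Take $u$ as in Lemma 2.2, and put $q(t)=X^TR(u+t)X$. Let $\Delta$ be the least $t\ge0$ with $q(t)\le1/4$, so that $q(\Delta)\le\min(q(0),1/4)$. By Lemma 2.3, the point $u+\Delta$ is allowed in the minima defining $\Phi(A\pm XX^T)$. Lemmas 2.2 and 2.3 then give

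$$\mathbb E_\sigma\Phi(A+\sigma XX^T)\le\Phi(A)+\Delta+4L\min\big(q(0),\tfrac14\big)^2.\tag{2.3}$$

We bound both error terms by applying Lemma 2.4 to $B_t=(L+t)R(u+t)$. By Lemma 2.2, $0\preceq B_t\preceq I$ and $\operatorname{tr}B_t\le(L+t)/L$.

For the shift, let $s=(L+t)/12=K+t/12$. Then $s\ge C\operatorname{tr}B_t$, because $L\ge12C$. The event $\{\Delta>t\}$ equals $\{q(t)>1/4\}=\{X^TB_tX>3s\}$. Integrating over $t$, we get

$$\mathbb E\Delta\le\frac{12C}\eta\int_K^\infty\frac{ds}{s^{1+\eta}}.\tag{2.4}$$

For the other term, let $Z=X^TB_0X/3=4Kq(0)$. Since $\operatorname{tr}B_0\le1$, we have $\mathbb P\{Z>s\}\le(C/\eta)s^{-1-\eta}$ for all $s\ge C$. Hence

$$\mathbb E\,4L\min\big(q(0),\tfrac14\big)^2=\frac3K\int_0^K2s\,\mathbb P\{Z>s\}\,ds\le\frac{3T^2}K+\frac{6C}\eta\int_T^K\frac sK\,\frac{ds}{s^{1+\eta}}.\tag{2.5}$$

The right sides of (2.4) and (2.5) add up to at most $\delta$. Taking expectations in (2.3) finishes the proof. ∎

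## 3. The lower edge

Adding $XX^T$ cannot push an eigenvalue through a lower barrier, so here we need neither signs nor a shift.

*Proof of Theorem 1.3.* Let $T=(10C/\varepsilon)^{2/\eta}$ and $L=5T/\varepsilon$. For a symmetric matrix $A$, define

$$\Psi(A)=\max_{\ell<\lambda_{\min}(A)}\big\{\ell+L\log\det(A-\ell)\big\}.$$

The expression tends to $-\infty$ at both ends of the range. So there is a maximizer $\ell$, and it satisfies $L\operatorname{tr}(A-\ell)^{-1}=1$.

Let $X$ be isotropic and satisfy (WR). The variable $Z=LX^T(A-\ell)^{-1}X$ is a convex combination of the squared coordinates of $X$ in an eigenbasis of $A$. Thus $\mathbb EZ=1$, and $\mathbb EZ^{1+\eta/2}\le C$ by Jensen's inequality. Keeping the same $\ell$ and using the matrix determinant lemma, we find

$$\Psi(A+XX^T)-\Psi(A)\ge L\log\Big(1+\frac ZL\Big)\ge Z-\min\Big(\frac{Z^2}{2L},Z\Big)\ge Z-\frac{TZ}{2L}-\frac{Z^{1+\eta/2}}{T^{\eta/2}}.$$

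The last step follows by treating $Z\le T$ and $Z>T$ separately. The right side has expectation at least $1-\varepsilon/5$. Adding the samples one at a time, we obtain

$$\mathbb E\,\Psi(N\Sigma_N)-\Psi(0)\ge N(1-\varepsilon/5).\tag{3.1}$$

To return to eigenvalues, let $\ell$ be the maximizer for $A$, and put $g=\frac1n\operatorname{tr}A-\ell>0$. The AM–GM inequality gives $\Psi(A)\le\ell+nL\log g$. Testing the point $-g/2$ gives $\Psi(0)\ge-g/2+nL\log(g/2)$. Therefore

$$\Psi(A)-\Psi(0)\le\tfrac12\lambda_{\min}(A)+\tfrac1{2n}\operatorname{tr}A+nL\log2 .$$

Apply this to $A=N\Sigma_N$, whose expected trace is $Nn$, and compare with (3.1). Since $N\ge40Tn/\varepsilon^2$ by hypothesis,

$$\mathbb E\lambda_{\min}(\Sigma_N)\ge1-\frac{2\varepsilon}5-\frac{2nL}N\ge1-\frac{2\varepsilon}5-\frac\varepsilon4\ge1-\varepsilon.\qquad∎$$
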